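# Over-Alignment vs Over-Fitting: A Tangent-Line Proof of the Excess Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Yeom, Ha and Lee (2026) bound the excess error of the effective predictor of an early-stopped two-layer ReLU network on a Gaussian mixture. Their bound is the sum of an *over-alignment* term and an *over-fitting* term, and their proof rests on uniform convergence of the logistic risk over spherical caps. We prove the same theorem without uniform convergence. One tangent line of the logistic loss reduces the problem to the sample mean, and one application of Markov's inequality controls that mean. The proof gives the explicit constant $C=1/(1+e)$ and covers all initialization scales and stopping thresholds at once. A second application of Markov's inequality removes the dimension from the confidence term, while keeping the dependence on the width of the cap.

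## 1 Introduction

The scale at which a network is initialized affects how much its features move in training, and so how well it generalizes. Yeom, Ha and Lee (2026), henceforth YHL, find experimentally that an intermediate scale works best. To explain this, they place the learned predictor in a spherical cap around the empirical class mean. A narrow cap can miss the Bayes direction, which they call over-alignment. A wide cap contains poor predictors, which they call over-fitting. Their main result, Theorem 5.6, bounds the excess error by one term for each effect.

The first term is an exact formula, so the work lies in the second. YHL compare the zero-one error with the population logistic risk and then bound a uniform deviation. That bound uses:

- a concentration theorem for unbounded losses (Maurer and Pontil, 2021), with an estimate of a sub-exponential norm;
- the comparison of Rademacher and Gaussian complexities, contraction, and the Sudakov–Fernique inequality;
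- the Gaussian width of a cap and the expected spectral norm of a Gaussian matrix;
- a union bound over a grid of caps, because the relevant cap depends on the data.

**Contribution.** We ask two questions.

> **Q1.** Can the theorem be proved without these tools?
>
> **Q2.** Does a direct proof give a sharper bound?

The answer to **Q1** is yes (Theorem 4.3). The error of a unit vector $\mathbf u$ depends only on its inner product with the signal $\mathbf s$. Since the logistic loss lies above its tangent at $1$, a small training risk forces a large inner product with the sample mean $\bar{\mathbf x}$. The two inner products differ by at most $\|\bar{\mathbf x}-\mathbf s\|$, however $\mathbf u$ depends on the data. Only the norm of a single Gaussian vector remains to be bounded. The proof uses no lemma of YHL and none of the tools listed above, and the population logistic risk never appears.

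For **Q2**, we split $\mathbf u$ into components along and orthogonal to $\mathbf s$. This improves the over-fitting bound term by term (Proposition 4.4). In particular, the method does not depend on the factor $\sqrt d$ in the original confidence term.

**Notation.** Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $\mathbb S^{d-1}$ is the unit sphere. We write $\Phi$ for the standard normal distribution function and $\ell(q)=\log(1+e^{-q})$ for the logistic loss at margin $q$.

## 2 Related Work

**Risk bounds for the logistic loss.** The closest work is YHL. The model, the error decomposition and the bound (5) below are theirs, and theirs is the only earlier proof of that bound that we know. Their setting builds on Phuong and Lampert (2021) and Min, Mallada and Vidal (2024). Nakakita (2024; 2025) proves uniform concentration bounds for linear classification with the logistic loss. Buna, Liu and Rebeschini (2026) obtain minimax rates for early-stopped linear logistic regression on Gaussian mixtures, using calibration and localized uniform deviations. Our argument never compares the empirical and population logistic risks.

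**Classification through the sample mean.** The ideas we use are familiar elsewhere. Up to an affine change, our tangent is the "unhinged" loss $1-q$ of van Rooyen, Menon and Williamson (2015). For linear predictors, its empirical risk depends on the data only through their signed mean. Patrini et al. (2016) study the role of the same statistic for the logistic loss. Schmidt et al. (2018) analyze the sample-mean classifier in the Gaussian model through the norm of the mean and its component along the signal. YHL split the averaged noise in a similar way in their Proposition 5.7. Our contribution is to show that these elementary ideas suffice for YHL's main theorem.

## 3 Problem Formulation

This section recalls the setting of YHL and the quantities in their theorem.

### 3.1 Formulation

**Data model.** Fix $\mathbf s\in\mathbb S^{d-1}$ and $\sigma>0$. An example consists of a uniform label $y\in\{-1,+1\}$ and an input $\mathbf x=y\mathbf s+\sigma\mathbf z$, where $\mathbf z\sim\mathcal N(\mathbf 0,\mathbf I_d)$ is independent of $y$. The training set is *orthogonally separable* if, for some $\lambda>0$, any two of its examples satisfy $y\tilde y\langle\mathbf x,\tilde{\mathbf x}\rangle\ge\lambda\|\mathbf x\|\|\tilde{\mathbf x}\|$.

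As in YHL (Section 5.2 and the proof of Theorem 5.6), the sample size and the training risk refer to the positive class. We condition on the labels and list the $n\ge1$ positive inputs as $\mathbf x_i=\mathbf s+\sigma\mathbf z_i$, with independent standard Gaussian vectors $\mathbf z_i$. Their averages satisfy

$$
\bar{\mathbf x}=\mathbf s+\sigma\bar{\mathbf z},\qquad \sqrt n\,\bar{\mathbf z}\sim\mathcal N(\mathbf 0,\mathbf I_d).
$$

For $\mathbf w\in\mathbb R^d$, put $\hat L(\mathbf w):=\frac1n\sum_{i=1}^n\ell(\langle\mathbf w,\mathbf x_i\rangle)$.

**Network.** The model $f_t(\mathbf x)=\sum_j a_j(t)\max\{0,\langle\mathbf w_j(t),\mathbf x\rangle\}$ follows gradient flow on the logistic training risk, from a balanced initialization of scale $\alpha$. YHL work after a *trapping time* $t_1$. From then on, a fixed set $V_+$ of neurons is active on every positive training input, and the other neurons are active on none of them. Conditions for such a time to exist are given by Min, Mallada and Vidal (2024, Theorem 1). Here, as in YHL, it is part of the setting.

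### 3.2 Key definitions

**Definition 3.1 (Stopped effective predictor).** For $t\ge t_1$, let $\hat{\mathbf w}_\alpha(t):=\sum_{j\in V_+}a_j(t)\mathbf w_j(t)$. Then $f_t(\mathbf x_i)=\langle\hat{\mathbf w}_\alpha(t),\mathbf x_i\rangle$, so the network's positive-class risk is $\hat L(\hat{\mathbf w}_\alpha(t))$. Given $\eta>0$, set

$$
t_{\eta,\alpha}:=\inf\{t\ge t_\alpha:\hat L(\hat{\mathbf w}_\alpha(t))\le\eta\},\qquad \hat{\mathbf w}:=\hat{\mathbf w}_\alpha(t_{\eta,\alpha}).
$$

The time $t_\alpha\ge t_1$ ends YHL's alignment phase, and its value plays no role here. Their theorem refers to $\hat{\mathbf w}$ and its direction, so it presupposes $t_{\eta,\alpha}<\infty$ and $\hat{\mathbf w}\ne\mathbf 0$. By continuity of the trajectory,

$$
\hat L(\hat{\mathbf w})\le\eta. \tag{1}
$$

We use nothing else about training.

**Definition 3.2 (Population error).** For $\mathbf w\neq\mathbf 0$, let $\mathcal E(\mathbf w):=\Pr(\operatorname{sgn}\langle\mathbf w,\mathbf x\rangle\ne y)$ on a fresh example. Let $\mathcal E^*$ be the Bayes error.

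For a unit vector $\mathbf u$, the margin $y\langle\mathbf u,\mathbf x\rangle$ has law $\mathcal N(\langle\mathbf u,\mathbf s\rangle,\sigma^2)$. The likelihood ratio of the two classes is $\exp(2\langle\mathbf s,\mathbf x\rangle/\sigma^2)$, so $\mathbf s$ is a Bayes predictor. Hence

$$
\mathcal E(\mathbf w)=\Phi\Big(-\frac{\langle\mathbf w,\mathbf s\rangle}{\sigma\|\mathbf w\|}\Big),\qquad \mathcal E^*=\Phi\Big(-\frac1\sigma\Big). \tag{2}
$$

**Definition 3.3 (Over-alignment and over-fitting).** Let $\Psi$ be the cosine of the angle between $\hat{\mathbf w}$ and $\bar{\mathbf x}$. Define

$$
H(\alpha):=\{\mathbf v\in\mathbb S^{d-1}:\langle\mathbf v,\bar{\mathbf x}/\|\bar{\mathbf x}\|\rangle\ge\Psi\},
$$

$$
\mathsf{OA}(\alpha):=\inf_{\mathbf v\in H(\alpha)}\mathcal E(\mathbf v)-\mathcal E^*,\qquad
\mathsf{OF}(\alpha):=\mathcal E(\hat{\mathbf w})-\inf_{\mathbf v\in H(\alpha)}\mathcal E(\mathbf v).
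$$

The cap $H(\alpha)$ is compact and contains $\hat{\mathbf w}/\|\hat{\mathbf w}\|$. Let $\mathbf v_\star$ maximize $\langle\mathbf v,\mathbf s\rangle$ over it. By (2),

$$
\mathsf{OA}(\alpha)=\Phi\Big(-\frac{\langle\mathbf v_\star,\mathbf s\rangle}{\sigma}\Big)-\Phi\Big(-\frac1\sigma\Big)\ge0,\qquad
\mathsf{OA}(\alpha)+\mathsf{OF}(\alpha)=\mathcal E(\hat{\mathbf w})-\mathcal E^*. \tag{3}
$$

Finally, for $\epsilon\in(0,1/4)$, let $G_\epsilon:=\{-1+k\epsilon:k\in\mathbb Z\}\cap[-1,1]$ and

$$
r(\alpha):=\max\Big\{r\in G_\epsilon:0<r\le\min_{\mathbf v\in H(\alpha)}\langle\mathbf v,\mathbf s\rangle\Big\},
$$

$$
g(\alpha):=2\sqrt{2\pi}\sqrt{1-r(\alpha)^2},\qquad
h(n,d):=\sqrt{\frac dn}\Big(\sigma\sqrt{\frac dn}+\sigma+1\Big).
$$

If no grid point qualifies, YHL's $r(\alpha)$ is undefined. We cover that case too, by setting $r(\alpha)=0$.

## 4 Theoretical Analysis

We state a deterministic inequality and a Gaussian tail bound, and then the theorem. Appendix A contains the complete proofs.

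### 4.1 From the training risk to the sample mean

**Lemma 4.1.** *Suppose that $0<\|\mathbf w\|\le1$ and $\langle\mathbf w,\bar{\mathbf x}\rangle\ge0$, and let $\mathbf u=\mathbf w/\|\mathbf w\|$. Then*

$$
\sigma\sqrt{2\pi}\,\big(\mathcal E(\mathbf w)-\mathcal E^*\big)\le(1+e)\big(\hat L(\mathbf w)-\ell(1)\big)+\sigma\langle\mathbf u,\bar{\mathbf z}\rangle .
$$

This holds for every realization of the sample, so $\mathbf w$ may depend on the data in any way. The last term is handled by the textbook Chernoff bound for a chi-square variable.

**Lemma 4.2.** *Let $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I_k)$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$
\|\boldsymbol\xi\|^2\le 2k\log2+4\log(1/\delta).
$$

### 4.2 Over-alignment vs. over-fitting

In addition to orthogonal separability, YHL assume

$$
\|\hat{\mathbf w}\|\le1\qquad\text{and}\qquad\langle\hat{\mathbf w},\mathbf x_i\rangle\ge0\quad\text{for } i=1,\dots,n. \tag{4}
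$$

These hypotheses depend on the sample. As in their proof, probabilities refer to the Gaussian sample, and the claim is that the hypotheses imply the bound on an event of probability at least $1-\delta$. Orthogonal separability serves to produce the setting of Section 3, and we make no further use of it.

**Theorem 4.3.** *Let $\delta\in(0,1)$, $\epsilon\in(0,1/4)$ and $C=1/(1+e)$. With probability at least $1-\delta$, whenever (4) holds,*

$$
\mathcal E(\hat{\mathbf w})-\mathcal E^*\le
\underbrace{\Phi\Big(-\frac{\langle\mathbf v_\star,\mathbf s\rangle}{\sigma}\Big)-\Phi\Big(-\frac1\sigma\Big)}_{=\,\mathsf{OA}(\alpha)}
+\underbrace{B(\alpha)}_{\ge\,\mathsf{OF}(\alpha)}, \tag{5}
$$

*where*

$$
B(\alpha):=\frac{2(1+e)}{\sigma\sqrt{2\pi}}\left(g(\alpha)h(n,d)+\eta+C\big(1+\sigma\sqrt d\big)\sqrt{\frac{\log(6/(\delta\epsilon))}{n}}\right).
$$

*On the same event, (4) implies the stronger bound*

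$$
\mathcal E(\hat{\mathbf w})-\mathcal E^*\le\frac1{\sigma\sqrt{2\pi}}\left((1+e)\big(\eta-\ell(1)\big)+2\sigma\sqrt{\frac{d\log(2/\delta)}{n}}\right). \tag{6}
$$

*The event does not depend on $\alpha$, $\eta$ or $\epsilon$.*

Inequality (5), together with the two assertions under the braces, is Theorem 5.6 of YHL, whose constant $C$ is unspecified. There is no restriction on $n$, $d$ or $\sigma$.

**Dependence on the cap.** For a fixed sample, increasing the alignment $\Psi$ shrinks $H(\alpha)$. Thus $\mathsf{OA}(\alpha)$ cannot decrease and $g(\alpha)$ cannot increase, which is the trade-off YHL describe. Neither term appears in (6), because the confidence term of $B(\alpha)$ is already large enough to cover the noise in every direction. The next result confines the dimension to the term that measures the cap.

**Proposition 4.4.** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $\alpha,\eta,\epsilon$, whenever (4) holds,*

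$$
\mathcal E(\hat{\mathbf w})-\mathcal E^*\le\frac1{\sigma\sqrt{2\pi}}\left(\sigma\sqrt{\frac{2d\,(1-r(\alpha)^2)}{n}}+(1+e)\big(\eta-\ell(1)\big)+5\sigma\sqrt{\frac{\log(2/\delta)}{n}}\right). \tag{7}
$$

*In particular, (5) remains true when the last summand in the parentheses of $B(\alpha)$ is replaced by $\sigma\sqrt{\log(2/\delta)/n}$.*

**Small-norm regime.** The subtraction of $\ell(1)$ in (6) and (7) matters. The left side of (6) is nonnegative, and $(1+e)\ell(1)>1$ because $\log(1+x)>x/(1+x)$ at $x=1/e$. So whenever (6) holds,

$$
\sigma\sqrt{2\pi}\,B(\alpha)\ge(1+e)\eta+2\sigma\sqrt{\frac{d\log(2/\delta)}{n}}>1 .
$$

This gives $B(\alpha)>1/(\sigma\sqrt{2\pi})\ge\frac12-\mathcal E^*$. On this event, therefore, (5) cannot certify an error below $1/2$, with our constant $C$ or any larger one. The right sides of (6) and (7) have no such floor. For example, both are $O(\sqrt{d\log(2/\delta)/n})$ when $\eta\le\ell(1)+\sigma\sqrt{d/n}$.

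## 5 Conclusion

The excess error bound of YHL follows from convexity of the loss and a tail bound for the sample mean. The tangent line makes the dependence on the data linear, so Cauchy–Schwarz handles all predictors at once. No complexity estimate or union bound over caps is needed.

**Limitation and future direction.** Like the original theorem, our results are upper bounds for the effective linear predictor in the small-norm regime. An upper bound alone does not show that the true error is smallest at an intermediate initialization scale. Proving that would also require lower bounds on the error along the training dynamics.

## Appendix A. Proofs in Section 4

### A.1 Proof of Lemma 4.1

The function $\ell$ is convex and $\ell'(1)=-1/(1+e)$. It lies above its tangent at $1$, that is,

$$
1-q\le(1+e)\big(\ell(q)-\ell(1)\big)\qquad\text{for all }q\in\mathbb R. \tag{8}
$$

Therefore

$$
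\begin{aligned}
\sigma\sqrt{2\pi}\,\big(\mathcal E(\mathbf w)-\mathcal E^*\big)
&\le 1-\langle\mathbf u,\mathbf s\rangle
=1-\langle\mathbf u,\bar{\mathbf x}\rangle+\sigma\langle\mathbf u,\bar{\mathbf z}\rangle\\
&\le 1-\langle\mathbf w,\bar{\mathbf x}\rangle+\sigma\langle\mathbf u,\bar{\mathbf z}\rangle\\
&\le(1+e)\big(\hat L(\mathbf w)-\ell(1)\big)+\sigma\langle\mathbf u,\bar{\mathbf z}\rangle .
\end{aligned}
$$

The first inequality uses (2), $\langle\mathbf u,\mathbf s\rangle\le1$ and $\Phi'\le1/\sqrt{2\pi}$. The second uses $\|\mathbf w\|\le1$ and $\langle\mathbf w,\bar{\mathbf x}\rangle\ge0$. The third is the average of (8) over $q=\langle\mathbf w,\mathbf x_i\rangle$. ∎

### A.2 Proof of Lemma 4.2

Each coordinate satisfies $\mathbb E\,e^{\xi_j^2/4}=(2\pi)^{-1/2}\int_{\mathbb R} e^{-x^2/4}\,dx=\sqrt2$, so $\mathbb E\,e^{\|\boldsymbol\xi\|^2/4}=2^{k/2}$. By Markov's inequality, $e^{\|\boldsymbol\xi\|^2/4}\le2^{k/2}/\delta$ with probability at least $1-\delta$. Take logarithms. ∎

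### A.3 Proof of Theorem 4.3

Apply Lemma 4.2 to $\sqrt n\,\bar{\mathbf z}$. With probability at least $1-\delta$,

$$
n\|\bar{\mathbf z}\|^2\le 2d\log2+4\log(1/\delta)\le4d\log(2/\delta).
$$

This event does not involve $\alpha$, $\eta$ or $\epsilon$. Under (4), Lemma 4.1 applies to $\hat{\mathbf w}$. Combining it with (1) and $\langle\mathbf u,\bar{\mathbf z}\rangle\le\|\bar{\mathbf z}\|$ gives (6).

The right side of (6) is at most $B(\alpha)$, because

$$
g(\alpha)h(n,d)\ge0,\qquad \eta-\ell(1)\le2\eta,\qquad 2(1+e)C=2,\qquad \frac2\delta\le\frac6{\delta\epsilon}.
$$

By (3), $\mathsf{OF}(\alpha)\le\mathcal E(\hat{\mathbf w})-\mathcal E^*\le B(\alpha)$. Adding $\mathsf{OA}(\alpha)$ to both sides of $\mathsf{OF}(\alpha)\le B(\alpha)$ gives (5). ∎

### A.4 Proof of Proposition 4.4

Let $\boldsymbol\xi=\sqrt n\,\bar{\mathbf z}$ and $\tau=\log(2/\delta)\ge\log2$. Apply Lemma 4.2 to $\boldsymbol\xi$ and to $\langle\mathbf s,\boldsymbol\xi\rangle$, each with failure probability $\delta/2$. With probability at least $1-\delta$,

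$$
\|\boldsymbol\xi\|\le\sqrt{2d}+2\sqrt\tau,\qquad
|\langle\mathbf s,\boldsymbol\xi\rangle|\le\sqrt{2\log2+4\tau}\le3\sqrt\tau .
$$

Write $\mathbf u=\hat{\mathbf w}/\|\hat{\mathbf w}\|=\rho\,\mathbf s+\mathbf u_\perp$ with $\mathbf u_\perp\perp\mathbf s$. Since $\mathbf u\in H(\alpha)$, either $0<r(\alpha)\le\rho$ or $r(\alpha)=0$. In both cases $\|\mathbf u_\perp\|^2=1-\rho^2\le1-r(\alpha)^2\le1$. Hence

$$
\langle\mathbf u,\boldsymbol\xi\rangle\le|\langle\mathbf s,\boldsymbol\xi\rangle|+\|\mathbf u_\perp\|\,\|\boldsymbol\xi\|\le\sqrt{2d\,(1-r(\alpha)^2)}+5\sqrt\tau .
$$

Lemma 4.1 and (1) now give (7). For the last assertion, compare the three summands using

$$
\sigma\sqrt{\frac{2d\,(1-r(\alpha)^2)}{n}}\le g(\alpha)h(n,d),\qquad \eta-\ell(1)\le2\eta,\qquad 5\le2(1+e),
$$

and conclude from (3) as in Section A.3. ∎
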